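# Sophia versus Tuned Adam: The Exact Speed-up from Heterogeneous Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a light-weight second-order optimizer beats a properly tuned Adam has been disputed since Sophia was reported to halve the cost of pre-training. A theoretical answer has to rule out every learning rate schedule for Adam. In this paper, we determine the cost of optimally tuned Adam, including the leading constant, on high-dimensional linear regression with heterogeneous curvatures. The resulting speed-up of Sophia is an explicit functional of the histogram of the Hessian diagonal. Without label noise, it can grow like the square root of the condition number $\kappa$. With label noise, Sophia is statistically optimal, and its speed-up is the squared length of an explicit curve. This speed-up exceeds 1 whenever the curvatures differ, and its largest possible value is $(\frac18+o(1))\ln\kappa$. The lower bound applies to the actual Adam iteration, uniformly over schedules that do not blow up, and it also holds for Lion.

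## 1 Introduction

The choice of optimizer directly affects the cost of a language model. Adam (Kingma & Ba, 2014) is the standard choice. Sophia (Liu et al., 2023) divides the momentum by an estimate of the Hessian diagonal, and was reported to reach the same loss in half as many steps. Its authors attribute the gain to heterogeneous curvature across coordinates. Later studies found much smaller gains, or none (Kaddour et al., 2023; Zhao et al., 2024; Wen et al., 2025).

Liu et al. (2023, Section 3.2) also say what a valid comparison is. An optimizer is $k$ times faster than Adam if, in $T/k$ steps, it matches the best loss that any tuning of Adam reaches in $T$ steps. Meeting this standard with a proof is difficult for two reasons. First, Adam's denominator depends on the same gradients as its numerator. Second, the tuning includes a whole schedule, which may oscillate or spike on any time scale, so a limit theorem for each fixed schedule is not enough.

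This paper carries out the comparison for Gaussian linear regression with a diagonal Hessian, as the dimension $d$ grows. Let $s$ be the square root of a uniformly chosen diagonal entry of the Hessian, and define

$$
k_0=\max_{\psi\neq0}\frac{\mathbb E[\psi^2]\,\mathbb E[s\psi]^2}{\mathbb E[s\psi^2]^2},
\qquad
k_1=\left(\int_0^\infty\sqrt{\mathbb E\big[s^2e^{-2sx}\big]}\,dx\right)^2, \tag{1}
$$

where $\psi$ ranges over functions of $s$. To leading order, the number of examples used to reach a small risk $\delta$ is as follows.

| | Sophia | Optimally tuned Adam | Speed-up |
|---|---|---|---|
| No label noise | $d\ln(1/\delta)$ | $k_0\,d\ln(1/\delta)$ | $k_0$ |
| Noise variance $\sigma^2$ | $\sigma^2d/\delta$ | $k_1\,\sigma^2d/\delta$ | $k_1$ |

Both constants exceed 1 whenever the curvatures differ, so the advantage survives tuning. Their sizes are very different. The constant $k_0$ can be of order $\sqrt\kappa$, while $k_1$ is at most logarithmic in $\kappa$. For curvatures spread log-uniformly over five orders of magnitude, $k_1$ is about 2. Moreover, Sophia matches the statistical limit in the noisy case, so no other method gains more than $k_1$ there.

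The main technical step shows that no schedule lets Adam outperform a finite-dimensional control system with one monotonicity constraint. We then solve the control problem in both regimes.

## 2 Method

Section 2.1 introduces the model and motivates the control problem. Section 2.2 specifies the optimizers, and Section 2.3 defines how they are compared.

### 2.1 Motivations

**Heterogeneous curvatures.** Let $x\sim\mathcal N(0,H)$ with $H=\mathrm{diag}(h_1,\dots,h_d)$. Let $y=\langle x,\theta^*\rangle+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$. The loss $L(\theta)=\frac12\mathbb E(\langle x,\theta\rangle-y)^2$ has Hessian $H$. Put

$$u=H^{1/2}(\theta-\theta^*),\qquad R=\|u\|^2=2\,(L(\theta)-\min L),$$

and call $R$ the risk.

The coordinates form groups $I_1,\dots,I_K$. Group $j$ contains a fraction $\pi_j$ of them and has curvature $s_j^2$, where $0<s_1<\dots<s_K$. Thus $\kappa=s_K^2/s_1^2$. We write $w_j=\sum_{i\in I_j}u_i^2$. For $f\in\mathbb R^K$ we write $\mathbb E_\pi f=\sum_j\pi_jf_j$ and $\|f\|_\pi^2=\mathbb E_\pi f^2$. The expectations in (1) are $\mathbb E_\pi$.

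**Limitations of a constant learning rate.** Liu et al. (2023, Appendix D.1) show that SignGD with a constant learning rate needs order $\sqrt\kappa$ steps on a diagonal quadratic. A schedule removes this obstruction. With $\eta_t=2^{-t}\|\theta_1-\theta^*\|_\infty$, SignGD performs bisection in every coordinate, and the dependence on $\kappa$ becomes logarithmic. A lower bound against tuning needs another mechanism. Ours is mini-batch noise, through which error in the sharp coordinates disturbs the flat ones.

**A control problem.** Suppose that each batch of $B$ examples updates group $j$ by a stochastic gradient step of size $a_jB/d$ in the variable $u$. Measure time in units of $d$ examples. The expected increments suggest

$$
\dot w_j=-2a_jw_j+\pi_ja_j^2\Big(\sum_lw_l+\sigma^2\Big). \tag{2}
$$

Dividing by the curvature makes all $a_j$ equal. Adam divides by the typical gradient size, which is proportional to $s_j$, and this leaves $a_j\propto s_j$. A positive $\epsilon$ in its denominator only increases the imbalance. We call a control **monotone** if it is bounded, piecewise continuous, and at all times satisfies

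$$0\le a_1/s_1\le a_2/s_2\le\dots\le a_K/s_K. \tag{3}$$

Adam need not follow (2) under a general schedule. We prove that it can never outperform the best monotone control.

### 2.2 Optimizers

Each step uses the gradient $G_t$ of a fresh batch of $B$ examples. Operations are coordinate-wise, and there is no weight decay.

**Adam.** Let $\hat m_t$ be the average of $G_1,\dots,G_t$ with weights proportional to $\beta_1^{t-r}$. Let $\hat v_t$ be the average of $G_1^2,\dots,G_t^2$ with weights proportional to $\beta_2^{t-r}$. The update is

$$\theta_{t+1}=\theta_t-\eta_t\,\hat m_t/(\sqrt{\hat v_t}+\epsilon_t).$$

This includes SignSGD, RMSProp and AdaGrad.

**Lion** (Chen et al., 2023). The update is $\theta_{t+1}=\theta_t-\eta_t\,\mathrm{sgn}(\beta_1\mu_{t-1}+(1-\beta_1)G_t)$, where $\mu_t=\beta_2\mu_{t-1}+(1-\beta_2)G_t$ and $\mu_0=0$.

**Sophia.** We use Algorithm 3 of Liu et al. (2023) with the Gauss-Newton-Bartlett estimator:

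$$\theta_{t+1}=\theta_t-\eta_t\,\mathrm{clip}\big(\mu_t/\max\{\gamma\bar h_t,\epsilon\},1\big).$$

Here $\mu_t$ is the $\beta_1$-moving average of the gradients. The vector $\bar h_t$ is the $\beta_2$-moving average of the estimates $B\hat G\odot\hat G$, computed at a fixed interval. The gradient $\hat G$ uses the current inputs, with labels resampled from $\mathcal N(\langle x,\theta_t\rangle,1)$.

### 2.3 Evaluation

Fix any integers $Q=Q_d$ with $\ln d\le Q\le d^{o(1)}$. A tuning is **admissible** if:

- $\eta_t\ge0$ and $\epsilon_t\ge0$ are arbitrary deterministic sequences;
- for Adam, $0\le\beta_1\le\beta_2\le1$ and $\beta_1\le1-1/Q$;
- for Lion, $0\le\beta_1,\beta_2\le1-1/Q$.

The tuning may depend on $d$, $H$, $\theta^*$, $\sigma$, the budget and the target. As in the protocol of Liu et al. (2023), runs that blow up are rejected. Here this means that the risk exceeds $Q$.

A run **reaches $\delta$ with budget $\tau$** if $R_t\le\delta$ for some $t\le\tau d/B$, with no earlier blow-up. Let $\tau_O(\delta)$ be the infimum of the budgets for which some admissible tuning of optimizer $O$ does so with probability not tending to zero as $d\to\infty$. All our upper bounds hold with probability tending to one.

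## 3 Theoretical Analysis

We keep the histogram fixed as the dimension grows.

**Assumption 3.1.** The numbers $K$, $s_j$, $\pi_j>0$, $\sigma$ and $B$ do not depend on $d$, and $|I_j|=\pi_jd+O(1)$.

The next assumption says that every group has something to learn and that no single coordinate dominates.

**Assumption 3.2.** At initialization, $w_j\to w_j^0>0$ for each $j$, and $\|u_1\|_\infty\le d^{-1/4}$.

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, the following hold as $\delta\to0$.

1. If $\sig=0$, then $\tau_{\rm Sophia}(\delta)\le\ln(1/\delta)+O(1)$ and $\tau_{\rm Adam}(\delta)=k_0\ln(1/\delta)+O(1)$.
2. If $\sigma>0$, then $\tau_{\rm Sophia}(\delta)\le(1+o(1))\,\sigma^2/\delta$ and $\tau_{\rm Adam}(\delta)=(k_1+o(1))\,\sigma^2/\delta$.

The lower bounds on $\tau_{\rm Adam}$ also hold for $\tau_{\rm Lion}$. The upper bounds hold for every fixed $\beta_1<1$ and every fixed Hessian interval.

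Take any $k$ below the relevant constant and any sufficiently large $\tau$, and set $T=\tau d/B$. The theorem gives a risk level that Sophia reaches in $T/k$ steps and that no admissible Adam or Lion run reaches in $T$ steps. This is the comparison that Liu et al. (2023) ask for.

In the noisy case, Sophia's leading term cannot be improved. Under the prior $H^{1/2}\theta^*\sim\mathcal N(0,I/d)$, let $Z$ be the whitened design matrix of $\tau d$ examples. By Jensen's inequality, the Bayes risk satisfies

$$\mathbb E\operatorname{tr}(dI+Z^\top Z/\sigma^2)^{-1}\ge\frac{\sigma^2}{\sigma^2+\tau}.$$

Thus $k_1$ also bounds the average-case gain of any method over tuned Adam, including full Newton.

**Proposition 3.4.** If $K\ge2$, then $k_0>1$ and $k_1>1$. With $\Lambda=\mathbb E_\pi s/s_1$,

$$\Lambda/4\le k_0\le(1+\sqrt\Lambda)^2/4.$$

As $\kappa\to\infty$, the supremum of $k_1$ over histograms with condition number $\kappa$ is $(\frac18+o(1))\ln\kappa$.

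The constant $k_1$ has a geometric meaning. Let $y_j$ be the fraction of a perturbation in group $j$ that survives to the end of training. As the time of the perturbation advances, $y$ moves from near $0$ to $\mathbf 1$. At the best speed, the accumulated noise is proportional to the squared length of this path. Sophia takes the straight line, of length 1. Adam's shortest route is the curve $x\mapsto(e^{-s_jx})_j$, of length $\sqrt{k_1}$.

## 4 Related work

**Theory of Adam and Sophia.** Liu et al. (2023) prove a condition-number-free bound for deterministic clipped Newton with the full Hessian. Das et al. (2024) and Zhang et al. (2024) give upper bounds for Adam on deterministic quadratics. Liu et al. (2025) compare Adam-type and Gauss-Newton preconditioners. Zhang et al. (2019) and Dang et al. (2026) use noisy quadratic models to study preconditioning and batch size.

**High-dimensional risk curves.** Equations like (2) are standard for SGD (Paquette et al., 2021). Xiao et al. (2025) derive the risk curve of SignSGD, identify its square-root preconditioner, and give a heuristic extension to Adam. Kim et al. (2026) derive scaling laws for SignSGD and treat Adam under the same heuristic. The square-root effect is therefore known. To our knowledge, the lower bound for the actual iteration, uniform over schedules, and the resulting exact speed-ups are new.

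**Optimal learning rate schedules.** Treating the schedule as a control goes back at least to Saad & Rattray (1997). Ge et al. (2019) show that step decay brings the last iterate of SGD within a logarithmic factor of the statistical limit. Pan et al. (2022) give schedules adapted to the spectrum, with a rate closely related to $k_1$. The constant-speed schedule in Lemma B.2 is a Cauchy–Schwarz optimization of this kind. We additionally prove its optimality among all monotone controls. Our logarithmic potential for the noiseless case is in the spirit of the Donsker–Varadhan formula for a principal eigenvalue.

## 5 Conclusion

We computed the cost of optimally tuned Adam under heterogeneous curvature and compared it with Sophia. The speed-up survives every admissible schedule and depends only on the histogram of the Hessian diagonal. It can be polynomial in the condition number when labels are noiseless, and it is at most logarithmic when label noise dominates.

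## A Limitations

**Model.** The results concern Gaussian regression with a diagonal Hessian, with $d\to\infty$ before $\delta\to0$. They do not establish a speed-up for Transformers.

**Tuning.** We do not cover weight decay, iterate averaging, schedules chosen from the observed data, batch sizes that grow with $d$, or momentum windows polynomial in $d$. Runs whose risk exceeds $Q$ are excluded.

**Sophia.** Our settings use a long Hessian average, and clipping never activates. In the noiseless case, $k_0$ is the exact speed-up of these settings. We do not prove that they are the best possible for Sophia.

## B Theoretical Analyses: Details of Section 3

Theorem 3.3 combines four lemmas. Lemmas B.1 and B.2 solve the control problem. Lemma B.4 realizes the optimal controls with Adam and Sophia. Lemma B.8 shows that no admissible run beats all monotone controls.

### B.1 The control problem

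Here $w$ solves (2) with $w(0)=w^0$, and $R=\sum_jw_j$. We use Chebyshev's association inequality: under any probability weights on $\{1,\dots,K\}$, a nondecreasing sequence and a nonincreasing sequence have nonpositive covariance.

**Lemma B.1.** Let $\sigma=0$. There are constants $c,C>0$ such that every monotone control has $R(t)\ge ce^{-t/k_0}$, and some constant control $a=\lambda s$ has $R(t)\le Ce^{-t/k_0}$. The control $a\equiv1$ has $R(t)=R(0)e^{-t}$.

*Proof.* The last claim follows by summing (2).

Choose a maximizer $\psi\ge0$ in (1) with $\mathbb E_\pi\psi^2=1$. Put $A=\mathbb E_\pi[s\psi]$ and $D=\mathbb E_\pi[s\psi^2]$, so that $k_0=A^2/D^2$. The first-order condition is

$$\psi_j\,(2/D-1/s_j)=1/A. \tag{4}$$

Hence $\psi$ is positive and strictly decreasing.

Let $V=\mathbb E_\pi[\psi^2\ln w]$. By Cauchy–Schwarz,

$$
\dot V=-2\mathbb E_\pi[a\psi^2]+\Big(\sum_j\frac{\pi_j^2\psi_j^2a_j^2}{w_j}\Big)\Big(\sum_jw_j\Big)\ge-2\mathbb E_\pi[a\psi^2]+\mathbb E_\pi[a\psi]^2 .
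$$

Apply the association inequality to $a/s$ and $\psi$, with weights proportional to $\pi_js_j\psi_j$. It gives $\mathbb E_\pi[a\psi^2]\le(D/A)\,\mathbb E_\pi[a\psi]$. Completing the square yields $\dot V\ge-D^2/A^2=-1/k_0$. Since $\ln R\ge V$, the lower bound follows.

For the upper bound, take $\lambda=D/A^2$ and $\Phi=\sum_j\psi_jw_j/s_j$. By (4),

$$\dot\Phi=\sum_j(-2\lambda\psi_j+\lambda^2A)\,w_j=-\Phi/k_0 .$$

The quantities $\Phi$ and $R$ are comparable up to constants. ∎

**Lemma B.2.** Let $\sigma>0$ and $\delta\to0$. Every monotone control with $R(\tau)\le\delta$ has $\tau\ge(k_1-o(1))\sigma^2/\delta$. A control $a=\lambda(t)s$, with $\lambda$ positive and Lipschitz, reaches $\delta$ at time $(k_1+o(1))\sigma^2/\delta$. A control $a\equiv\lambda(t)$ of the same regularity reaches it at time $(1+o(1))\sigma^2/\delta$.

*Proof.* Put $y_j(t)=\exp(-\int_t^\tau a_j)$. Variation of constants gives

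$$R(\tau)=\sum_jw_j^0\,y_j(0)^2+\int_0^\tau(R(t)+\sigma^2)\,\|\dot y(t)\|_\pi^2\,dt. \tag{5}$$

*Lower bound.* Define the norm $N(y)=\int_0^\infty\|s\,y\,e^{-sx}\|_\pi\,dx$. Then $N(\mathbf 1)=\sqrt{k_1}$. We claim that $\frac d{dt}N(y)\le\|\dot y\|_\pi$.

At a fixed time, let $c_j=\pi_js_j^2y_j^2$ and $F(x)=\sum_jc_je^{-2s_jx}$. Then

$$\frac d{dt}N(y)=\sum_jc_j\frac{a_j}{s_j}\,q_j,\qquad q_j=\int_0^\infty e^{-2x}F(x/s_j)^{-1/2}\,dx.$$

The $q_j$ are finite and nonincreasing in $j$. Also,

$$\sum_jc_jq_j=\int_0^\infty\frac{-F'}{2\sqrt F}\,dx=\Big(\sum_jc_j\Big)^{1/2}.$$

The association inequality and Cauchy–Schwarz now give

$$\frac d{dt}N(y)\le\frac{\sum_jc_ja_j/s_j}{(\sum_jc_j)^{1/2}}\le\Big(\sum_jc_j\frac{a_j^2}{s_j^2}\Big)^{1/2}=\|\dot y\|_\pi.$$

If $R(\tau)\le\delta$, then (5) gives $N(y(0))=O(\sqrt\delta)$. So the path $y$ has length at least $\sqrt{k_1}-O(\sqrt\delta)$. By (5) and Cauchy–Schwarz, $\delta\ge\sigma^2(\sqrt{k_1}-O(\sqrt\delta))^2/\tau$.

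*Upper bound.* Let $f(x)=\|se^{-sx}\|_\pi$. For small $c>0$, choose $x_0$ with $f(x_0)=c^{3/4}$. Let $x(t)$ decrease from $x_0$ to $0$ according to $\lambda=-\dot x=c/f(x)$.

Then $y=e^{-sx}$ has constant speed $c$. The duration is $\tau\le\sqrt{k_1}/c$, and $\lambda\le c^{1/4}$. The first term of (5) is $O(c^{3/2})$.

For small $c$, equation (2) gives $\dot R\le-\lambda s_1R+\lambda^2s_K^2\sigma^2$. Hence

$$R\le R(0)e^{-s_1(x_0-x)}+O(c^{1/4}).$$

Since $x_0\to\infty$, dominated convergence gives $c\int_0^\tau R\,dt=\int_0^{x_0}Rf\,dx\to0$. Thus $R(\tau)\le(1+o(1))\sigma^2c\sqrt{k_1}$, which proves the second claim. The same construction with $s$ replaced by the constant 1 proves the third. ∎

*Proof of Proposition 3.4.* Let $K\ge2$. The constant function $\psi$ gives the value 1 in (1), and it is not a maximizer by (4). So $k_0>1$. The curve $e^{-sx}$ joins $\mathbf 1$ to $0$ and is not straight, so $k_1>1$.

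Rescale so that $s_1=1$. Choose $\psi_j=\Lambda^{-1/2}$ for $j>1$, and choose $\psi_1>0$ so that $\mathbb E_\pi\psi^2=1$. Then $\mathbb E_\pi[s\psi]\ge\sqrt\Lambda$ and $\mathbb E_\pi[s\psi^2]\le2$. Hence $k_0\ge\Lambda/4$.

For any normalized $\psi$, put $z^2=\mathbb E_\pi[(s-1)\psi^2]$. Cauchy–Schwarz gives

$$\frac{\mathbb E_\pi[s\psi]}{\mathbb E_\pi[s\psi^2]}\le\frac{1+z\sqrt{\Lambda-1}}{1+z^2}\le\frac{1+\sqrt\Lambda}2 .$$

For $k_1$, let $p(x)=(x+x_1)(1+x/x_2)$, with $x_1=1/(\sqrt\kappa\ln\kappa)$ and $x_2=\ln\kappa$. Uniformly for $s\in[1,\sqrt\kappa]$,

$$\int_0^\infty s^2e^{-2sx}p(x)\,dx=\frac{x_1s}2+\frac{1+x_1/x_2}4+\frac1{4sx_2}=\frac14+o(1).$$

Also $\int_0^\infty dx/p=(\frac12+o(1))\ln\kappa$. Cauchy–Schwarz gives $k_1\le(\frac18+o(1))\ln\kappa$.

Conversely, let $\ln s$ be uniform on $[0,l]$, where $l=\frac12\ln\kappa$. Then $\mathbb E[s^2e^{-2sx}]=(1-o(1))/(4lx^2)$ for $x\in[l/\sqrt\kappa,1/l]$. Hence $k_1\ge(1-o(1))\,l/4$. Finite histograms approximate this example. ∎

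### B.2 Upper bounds for Adam and Sophia

**Notation.** Fix $\tau$ and $0<\delta<\sum_jw_j^0$. Let $\mathcal F_t$ be the history before batch $t$.

Let $Z_t\in\mathbb R^{B\times d}$ hold the whitened inputs, and let $\rho_t=Z_tu_t-\sigma\xi_t$ be the residuals. Given $\mathcal F_t$, we have $\rho_t\sim\mathcal N(0,\nu_t^2I)$, where $\nu_t^2=R_t+\sigma^2$. The gradient is $G_t=H^{1/2}g_t$, with $g_t=Z_t^\top\rho_t/B$. It satisfies

$$\mathbb E[g_t\mid\mathcal F_t]=u_t,\qquad \mathbb E[g_{t,i}^2\mid\mathcal F_t]=\nu_t^2/B+O(u_{t,i}^2). \tag{6}$$

Let $m_t=\sum_r\alpha_{tr}g_r$ be Adam's numerator, or the argument of Lion's sign, formed from $g$. For Adam, let $v_t$ be the second-moment average formed from $g$, and put

$$n_t=\sum_{r\le t}\beta_2^{t-r},\qquad \bar v_t=\frac1{Bn_t}\sum_{r\le t}\beta_2^{t-r}\nu_r^2.$$

A subscript $j$ on a norm or inner product restricts it to $I_j$. The notation $\tilde O$ hides fixed powers of $Q$. All estimates are uniform over admissible tunings. "With high probability" means with probability $1-o(1)$.

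Set $W=\lfloor d^{1/20}\rfloor$. Let $T$ be the first time at which one of the following holds:

$$R_t\le\delta,\qquad R_t>Q,\qquad\|u_t\|_\infty>W^{-2/3},\qquad t=\lfloor\tau d/B\rfloor.$$

**Lemma B.3.** With high probability, the following hold for all $t<T$ and all $i$.

1. The entries of $Z_t$ and $\rho_t$ are bounded in absolute value by $Q$ and $Q^2$, respectively, and $d^{-10}\le|g_{t,i}|\le Q^3$. For Lion, also $|m_{t,i}|\ge d^{-10}$.
2. For Adam, if $n_t>Q^{16}$, then $v_{t,i}=(1+o(1))\bar v_t$.

*Proof.* The upper bounds in part 1 are Gaussian tail bounds. Given $\mathcal F_t$ and $\rho_t$, both $g_{t,i}$ and $m_{t,i}$ are Gaussian with standard deviation at least a constant times $\|\rho_t\|/Q$. Also $\|\rho_t\|\ge d^{-5}$ except with probability $O(d^{-5})$. A union bound gives the lower bounds.

For part 2, truncate $g_{r,i}^2$ at $Q^6$, which changes its conditional mean negligibly. The squared averaging weights sum to at most $1/n_t$. Azuma's inequality and (6) give $|v_{t,i}-\bar v_t|=O(1/Q+W^{-4/3})$, except with probability $e^{-\Omega(Q^2)}$. Finally, $\bar v_t\ge\delta/B$. ∎

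**Lemma B.4.** Let $\lambda$ be positive and Lipschitz on $[0,\tau]$, and fix $\beta_1<1$. There is an admissible tuning of Adam whose group risks converge in probability, uniformly on $[0,\tau]$, to the solution of (2) with $a=\lambda s$. The same holds for Sophia with $a\equiv\lambda$.

*Proof.* Let $\bar w$ be the target solution, and put $\bar\nu^2=\sum_j\bar w_j+\sigma^2$. Take $Q=\lceil\ln d\rceil$ and $\beta_2=1-d^{-2/3}$. Set $\eta_t=0$ for $t\le d^{3/4}$. Afterwards, evaluating $\lambda$ and $\bar\nu$ at $tB/d$, use:

- for Adam, $\epsilon_t=0$ and $\eta_t=\sqrt B\,\lambda\bar\nu/d$;
- for Sophia, $\gamma=Q^4$, $\epsilon\le1$ and $\eta_t=\gamma B\lambda/d$.

Take $\delta$ to be half the minimum of $\sum_j\bar w_j$. Stop at $T$, or earlier if the risk exceeds twice the maximum of $\sum_j\bar w_j$.

Sophia's Hessian estimates are independent, have mean $h_i$, and are $\tilde O(1)$ with overwhelming probability. So after the warm-up, $\bar h_{t,i}=(1+o(1))h_i$ for all $t$ and $i$ with high probability. By Lemma B.3, clipping is then inactive. We also stop if one of these estimates, or one in Lemma B.3, fails.

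Both algorithms now have the form $u_{t+1}=u_t-P_t\mu_t$. Here $\mu_t=\beta_1\mu_{t-1}+(1-\beta_1)g_t$, and $P_t$ is diagonal with $\|P_t\|=O(1/d)$. Except at the end of the warm-up, $\|P_t-P_{t-1}\|=\tilde O(d^{-5/3})$.

Put $\tilde u_t=u_t-\frac{\beta_1}{1-\beta_1}P_{t-1}\mu_{t-1}$. Then $\|\tilde u_t-u_t\|=\tilde O(d^{-1/2})$, and

$$\tilde u_{t+1}=\tilde u_t-P_{t-1}g_t-\frac{(P_t-P_{t-1})\mu_t}{1-\beta_1}.$$

The last terms have total size $\tilde O(d^{-2/3})$ in each coordinate and total norm $\tilde O(d^{-1/6})$. The matrix $P_{t-1}$ is $\mathcal F_t$-measurable. Applying Azuma's and Grönwall's inequalities to each coordinate gives $\|u_t\|_\infty=O(d^{-1/4})$.

Next expand $\|\tilde u_{t+1}\|_j^2$. The terms $\langle\tilde u_t,P_{t-1}g_t\rangle_j$ and $\|P_{t-1}g_t\|_j^2$ have conditional second moments $O(d^{-2})$. By Doob's inequality and (6), uniformly in $t$,

$$w_j(t)=w_j^0+\sum_{r<t}\sum_{i\in I_j}\Big(-2P_{r-1,i}u_{r,i}^2+P_{r-1,i}^2\nu_r^2/B\Big)+o(1). \tag{7}$$

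In particular, $\nu_t$ changes by $o(1)$ over $d^{3/4}$ steps. So $\bar v_t=\nu_t^2/B+o(1)$ after the warm-up.

It follows that $dP_{t,i}/B$ equals $\lambda s_j\bar\nu/\nu_t+o(1)$ for Adam, and $\lambda+o(1)$ for Sophia. In each case, (7) approximates a locally Lipschitz differential equation solved by $\bar w$. Grönwall's inequality gives the convergence. It also shows that, with high probability, no early stop occurs. ∎

### B.3 Lower bound for Adam and Lion

Fix an admissible tuning, and write $u_{t+1}=u_t-\Delta_t$. Put $\ell_t=\eta_t/(1+\epsilon_t)$ for Adam and $\ell_t=\eta_t$ for Lion. Let $M=Q^{18}$.

The main idea is to condition on gradient magnitudes. The update then becomes a monotone function of recent gradient signs, so later steps cannot cancel noise that has already been injected.

For $i\in I_j$, define a truncated update. All sums are over $r\ge1$ with $t-M<r\le t$.

$$
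\begin{aligned}
\text{Adam:}\quad&\Delta^\circ_{t,i}=s_j\sum_r\min\Big\{\frac{\eta_t\alpha_{tr}|g_{r,i}|}{\sqrt{v_{t,i}}+\epsilon_t/s_j},\;Q^8\ell_t\Big\}\,\mathrm{sgn}(g_{r,i}),\\
\text{Lion:}\quad&\Delta^\circ_{t,i}=s_j\eta_t\,\mathrm{sgn}\Big(\sum_r\alpha_{tr}g_{r,i}\Big).
\end{aligned} \tag{8}
$$

We always have $|\Delta^\circ_{t,i}|=\tilde O(\ell_t)$. Given the magnitudes $|g_{r,i}|$, the variable $\Delta^\circ_{t,i}$ is an odd, nondecreasing function of the last $M$ signs.

On the event of Lemma B.3, $|\Delta_{t,i}-\Delta_{t,i}^\circ|\le d^{-10}\ell_t$ for $t<T$. Indeed, the omitted momentum weights sum to at most $e^{-(M-1)/Q}$, so it remains to check that the minimum in (8) is inactive. If $n_t\le Q^{16}$, then $\beta_1\le\beta_2$ gives $v_{t,i}\ge\alpha_{tr}^2g_{r,i}^2/Q^{16}$. Otherwise $v_{t,i}$ is bounded below by a constant. In both cases $\alpha_{tr}|g_{r,i}|\le Q^3$, and the claim follows.

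**Lemma B.5.** With high probability, for all $t<T$ and all $j$:

1. $|\langle u_r,\Delta_t\rangle_j|=\tilde O(\ell_t)$ for $r\le\max\{1,t-M+1\}$.
2. $\langle\Delta_r,\Delta_t\rangle_j\ge-\tilde O(\sqrt d\,\ell_r\ell_t)$ for $t-M<r<t$.
3. $\|\Delta_t\|^2\ge d\,\ell_t^2\min\{1,\|\rho_t\|^2\}/\tilde O(1)$.

*Proof.* For part 1, condition on $\mathcal F_{t'}$, where $t'=\max\{1,t-M+1\}$. Replace the residuals $\rho_{t'},\dots,\rho_t$ in (8) by deterministic vectors. The gradients $g_{q,i}=(Z_q^\top\rho_q)_i/B$ for $t'\le q\le t$ are then independent and symmetric. So the $\Delta^\circ_{t,i}$ are independent across $i$ and have mean zero.

Apply Hoeffding's inequality, with a union bound over residuals in a grid of mesh $d^{-40}$ in $[-Q^2,Q^2]^{BM}$. This grid has $e^{\tilde O(1)}$ points. Since $\|u_r\|^2\le Q$, the claimed bound holds at every grid point, for all $r,t,j$, with high probability.

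On the event of Lemma B.3, rounding the true residuals to the grid changes each gradient entry by a relative amount at most $d^{-28}$. It preserves all signs in (8) and changes $\Delta^\circ_{t,i}$ by at most $d^{-10}\ell_t$. This proves part 1.

For part 2, use the same argument over the last $2M$ steps. Harris's inequality (Harris, 1960) says that nondecreasing functions of independent signs are nonnegatively correlated. Hence, for deterministic residuals, $\mathbb E[\Delta^\circ_{r,i}\Delta^\circ_{t,i}]\ge0$. These products are independent across $i$ and bounded by $\tilde O(\ell_r\ell_t)$, so Hoeffding's inequality applies again.

Part 3 is immediate for Lion. For Adam, write $m_t=\alpha_{tt}Z_t^\top\rho_t/B+p$, where $p$ is $\mathcal F_t$-measurable and $\alpha_{tt}\ge1/Q$. The restriction of $Z_t$ to $p^\perp$ has least singular value at least $\sqrt d/2$, except with probability $e^{-\Omega(d)}$. Projecting onto $p^\perp$ gives $\|m_t\|\ge\sqrt d\,\|\rho_t\|/(2BQ)$. Finally, $v_{t,i}\le Q^6$. ∎

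From now on, we also stop immediately after any step that violates Lemma B.3 or Lemma B.5. This changes $T$ with probability $o(1)$.

Expand $u_t=u_{t'}-\sum_{t'\le r<t}\Delta_r$ and apply parts 1 and 2. For every step $t<T$ without a violation,

$$w_j(t+1)-w_j(t)\ge\|\Delta_t\|_j^2-\tilde O\Big(\ell_t+\sqrt d\,\ell_t\sum_{t-M<r<t}\ell_r\Big). \tag{9}$$

Using Cauchy–Schwarz in place of part 2 gives

$$|w_j(t+1)-w_j(t)|=\tilde O\Big(\ell_t+d\max_{t-M<r\le t}\ell_r^2\Big). \tag{10}$$

Let $\mathcal S$ be the event that $R_T\le Q$ and that either $R_T\le\delta$ or $\|u_T\|_\infty>W^{-2/3}$. Up to an event of probability $o(1)$, a run that reaches $\delta$ belongs to $\mathcal S$.

**Lemma B.6.** By setting a final segment of the schedule to zero, we may assume

$$\sum_t(\ell_t+d\,\ell_t^2)=\tilde O(1). \tag{11}$$

This decreases $\mathbb P(\mathcal S)$ by at most $o(1)$.

*Proof.* Let $t^*$ be the first step at which $E=d\sum_{t\le t^*}\ell_t^2$ exceeds a large fixed power of $Q$. If there is no such step, (11) follows from Cauchy–Schwarz.

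Before $T$, the event $\|\rho_t\|\le\nu_t/Q$ has conditional probability at most $1/Q$. By Markov's inequality, with high probability such steps carry at most half of $E$. On the event $t^*<T$, sum (9) and use part 3 of Lemma B.5:

$$R_{t^*+1}\ge E/\tilde O(1)-\tilde O\big(\sqrt E+E/\sqrt d\big)>Q.$$

So $\mathcal S$ fails. Thus, with high probability, $\mathcal S$ implies $T\le t^*$, and we may set $\eta_t=0$ for $t\ge t^*$. Cauchy–Schwarz then bounds $\sum_t\ell_t$. ∎

By (9) and (11), step $t$ decreases each $w_j$ by at most $\tilde O(\ell_t)$.

**Windows.** Partition time into windows of $W$ steps, with the first window starting between $W+1$ and $2W$. Call the first $M$ steps of a window its *head*, and the rest its *body*. By averaging over the starting point, we can arrange that

$$\sum_{t\text{ in a head}}(\ell_t+d\,\ell_t^2)=\tilde O(1/W). \tag{12}$$

Call a window *calm* if $\ell_t\le W^2/d$ throughout it and during the preceding $M$ steps. Otherwise, let $\ell^*>W^2/d$ be the maximum over that range. The window then has $\sum_t\ell_t\le W\ell^*\le d(\ell^*)^2/W$. By (11), these windows contribute $\tilde O(1/W)$ in total.

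*Discard* the initial steps, all heads, all windows that are not calm, and the last window begun before $T$. The discarded steps have $\sum_t\ell_t=\tilde O(1/W)$. In total, they decrease each $w_j$ by $\tilde O(1/W)$ and move each coordinate by $\tilde O(1/W)$.

Consider a calm window starting at $t_0<T$. Abbreviate $u=u_{t_0}$ and $\nu=\nu_{t_0}$, and put

$$Y=\sum_{t\text{ in the body}}\Delta_t^\circ,\qquad\bar\ell=\sum_{t\text{ in the window}}\ell_t\le W^3/d,\qquad S=\sum_{t\text{ in the window}}\ell_t^2.$$

If the run stops inside the window, complete the definition of $Y$ by computing the remaining residuals at the point $u$.

**Lemma B.7.** There are $\mathcal F_{t_0}$-measurable numbers $b_j\ge0$, with $b_j^2=\tilde O(S)$ and $b_j/s_j$ nondecreasing, such that for $i\in I_j$,

$$\mathbb E[Y_i\mid\mathcal F_{t_0}]=\phi_i+\tilde O(\bar\ell\,W^6/d),\qquad u_i\phi_i\ge0,\qquad|\phi_i|\le(1+o(1))\,b_j\sqrt{WB}\,|u_i|/\nu,$$

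$$\mathbb E[Y_i^2\mid\mathcal F_{t_0}]\ge(1-o(1))\,b_j^2-\tilde O(W^{-1/6}S).$$

*Proof.* Given $\mathcal F_{t_0}$, the variable $Y_i$ is a function of the window's $WB$ pairs $(Z_{t,b,i},\rho_{t,b})$. It is bounded by $\tilde O(\bar\ell)$. Given $\mathcal F_t$, the $B$ pairs at step $t$ are independent centered Gaussians with covariance

$$\begin{pmatrix}1&u_{t,i}\\u_{t,i}&\nu_t^2\end{pmatrix}.$$

These matrices are uniformly positive definite before $T$. By (10) and the bound on each coordinate's step, they differ from their value at $t_0$ by $\tilde O(W^5/d)$.

Let $P$ be the law of $WB$ independent pairs with the covariance at $t_0$. Coupling step by step, the true law is within total variation distance $\tilde O(W^6/d)$ of $P$. Replacing it by $P$ changes the first moment of $Y_i$ by $\tilde O(\bar\ell\,W^6/d)$. It changes the second moment by $\tilde O(SW^7/d)$.

Put $\phi_i=\mathbb E_PY_i$. The density of one batch under $P$ is $\exp\big(Bu_ig_{t,i}/(\nu^2-u_i^2)\big)$ times a function that is even in the $i$th column of $Z_t$. So, given the magnitudes, the gradient signs are independent and biased toward the sign of $u_i$. Since $Y_i$ is odd and nondecreasing in these signs, $u_i\phi_i\ge0$.

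Let $P_0$ be $P$ with the off-diagonal covariance set to zero. Then $\mathbb E_{P_0}Y_i=0$. Since $|u_i|\le W^{-2/3}$, the Gaussian chi-square formula gives

$$\chi^2(P\|P_0)=(1-u_i^2/\nu^2)^{-WB}-1=(1+o(1))\,WBu_i^2/\nu^2=O(W^{-1/3}).$$

Under $P_0$, condition on the magnitudes. The terms $\Delta^\circ_{t,i}$ in each residue class of $t$ modulo $M$ are then independent and symmetric. Hence $\mathbb E_{P_0}Y_i^4=\tilde O(S^2)$.

Write $\beta_i^2=\mathbb E_{P_0}Y_i^2$. Two applications of Cauchy–Schwarz give

$$|\phi_i|\le(1+o(1))\,\beta_i\sqrt{WB}\,|u_i|/\nu,\qquad\mathbb E_PY_i^2\ge\beta_i^2-\tilde O(W^{-1/6}S). \tag{13}$$

It remains to replace $\beta_i$ by a common value in each group. For Lion, $\beta_i/s_j$ is already the same for all coordinates.

For Adam, $Y_i=s_j\sum_rc_r\,\mathrm{sgn}(g_{r,i})$, where each $c_r\ge0$ is a sum of the minima in (8). Therefore $\beta_i^2=s_j^2\,\mathbb E_{P_0}\sum_rc_r^2$. This depends on $i$ only through $s_j$ and $v_{t_0-1,i}$. Define $b_j$ by substituting $\bar v_{t_0-1}$ for $v_{t_0-1,i}$. Each minimum in (8) is nondecreasing in $s_j$, so $b_j/s_j$ is nondecreasing.

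There are two cases.

- If $n_{t_0-1}>Q^{16}$, Lemma B.3 gives $\beta_i=(1+o(1))b_j$.
- Otherwise, $t_0>W$ forces $1-\beta_2\ge1/(2Q^{16})$. Throughout the body, the old second moment is then discounted by at least a factor $e^{-Q^2/2}$. All new gradients exceed $d^{-10}$ in magnitude, except with $P_0$-probability $O(Wd^{-5})$. Hence $\beta_i=b_j+O(\bar\ell/d)$.

Substituting into (13) proves the lemma. The additive errors are absorbed in the stated remainders. ∎

**Lemma B.8.** Suppose that admissible tunings of Adam or Lion reach $\delta$ with budget $\tau$, with probability not tending to zero. Then, for every $\delta'>\delta$ and $\tau'>\tau$, some monotone control drives (2) from $w^0$ to risk at most $\delta'$ by time $\tau'$.

*Proof.* Pass to a subsequence on which $\mathbb P(\mathcal S)$ is bounded below, and apply Lemma B.6. All sums over windows below are over calm windows begun before $T$.

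*Step 1: no coordinate becomes large.* The sum of $\bar\ell^2$ over windows is $\tilde O(W/d)$. By Azuma's inequality, all partial sums of $Y_i-\mathbb E[Y_i\mid\mathcal F_{t_0}]$ are at most $d^{-1/3}$ in absolute value, for all $i$, with high probability.

Apart from errors totaling $\tilde O(1/W)$, each calm window therefore changes $u_i$ by $-\phi_i$. This change points toward zero and has size $\tilde O(W^3/d)$. Starting from the last window boundary at which $u_i$ had the opposite sign, or from initialization, we obtain

$$\|u_T\|_\infty\le d^{-1/4}+\tilde O(1/W)<W^{-2/3}.$$

So, with high probability, $\mathcal S$ implies $R_T\le\delta$.

*Step 2: one window.* Let $D$ be the sum of $\Delta_t$ over the head. Up to the negligible difference between $\Delta$ and $\Delta^\circ$, the body changes $w_j$ by

$$-2\langle u-D,Y\rangle_j+\|Y\|_j^2\ge X_j-W^{1/2}\|D\|^2,$$

where

$$X_j=-2\langle u,Y\rangle_j+(1-W^{-1/2})\|Y\|_j^2.$$

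By (12), the terms $W^{1/2}\|D\|^2$ sum to $\tilde O(W^{-1/2})$.

In every window but the last, part 1 of Lemma B.5 gives $|\langle u,Y\rangle_j|=\tilde O(\bar\ell)$. In the last window, this inner product is $\tilde O(W^3/\sqrt d)$. We always have $\|Y\|^2=\tilde O(d\bar\ell^2)$.

Hence the sum of $X_j^2$ over windows is $\tilde O(W^7/d)$. By Doob's inequality, all partial sums of $X_j-\mathbb E[X_j\mid\mathcal F_{t_0}]$ are at most $d^{-1/4}$ in absolute value, with high probability.

By Lemma B.7, there is a deterministic $\iota=o(1)$ such that

$$\mathbb E[X_j\mid\mathcal F_{t_0}]\ge-2(1+\iota)\frac{b_j\sqrt{WB}}{\nu}\,w_j+(1-\iota)\,\pi_jd\,b_j^2-\tilde O\Big(\frac{\bar\ell\,W^6}{\sqrt d}+W^{-1/6}dS\Big).$$

By (11), the remainders sum to $\tilde O(W^{-1/6})$. Define

$$\zeta=\frac{(1+\iota)^2}{1-\iota}\cdot\frac{WB}d,\qquad a_j=\frac{(1+\iota)\,b_j\sqrt{WB}}{\zeta\,\nu}.$$

This control satisfies (3). The two main terms equal $\zeta f_j(w,a)$, where $f$ is the right-hand side of (2). On windows that are not calm, set $a=0$.

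*Step 3: comparison with the control system.* Let $\omega^0,\dots,\omega^n$ be the group risks at the starts of the windows begun before $T$. We have shown that, with probability bounded below,

$$\omega^{m+1}\ge\omega^m+\zeta f(\omega^m,a^m)+e^m,\qquad\max_m\Big\|\sum_{l<m}e^l\Big\|\le d^{-1/200}.$$

On the same event,

$$\omega^0\ge(1-o(1))w^0,\qquad\sum_j\omega^n_j\le\delta+o(1),\qquad n\zeta\le\tau+o(1).$$

Fix a realization with these properties. Put $A_m=\zeta\max_j\big(a_j^m+(a_j^m)^2\big)$. Since $b_j^2=\tilde O(S)$, we have $\sum_mA_m=\tilde O(1)$ and $\max_mA_m=\tilde O(W^5/d)$.

Let $\Psi_m$ be the time-$\zeta$ flow of (2) with the constant control $a^m$. Put $x^m=\omega^m-\sum_{l<m}e^l$. Comparing the flow with its Euler step gives

$$x^{m+1}\ge\Psi_m(x^m)-\tilde O\big(A_md^{-1/200}+A_m^2\big).$$

These errors sum to $o(1)$.

Define $\bar w^0=w^0$ and $\bar w^{m+1}=\Psi_m(\bar w^m)$. Equation (2) implies $\dot w_j\ge-w_j/\pi_j$, so all entries of $\bar w^m$ are bounded below by a positive constant. The additive errors are therefore also relative errors of total size $o(1)$.

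Each $\Psi_m$ is affine and order-preserving, with $\Psi_m(0)\ge0$. Hence $\Psi_m(cw)\ge c\,\Psi_m(w)$ for $0\le c\le1$, so relative errors are not amplified. By induction, $x^n\ge(1-o(1))\bar w^n$.

Thus $\sum_j\bar w_j^n\le\delta+o(1)$ at time $n\zeta\le\tau+o(1)$. For large $d$, this is the required control. ∎

*Proof of Theorem 3.3.* Lemma B.4 realizes the controls constructed in Lemmas B.1 and B.2, which gives the upper bounds for Adam and Sophia. Lemma B.8 transfers the lower bounds of Lemmas B.1 and B.2 to every admissible tuning of Adam and Lion. ∎
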